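# Rank recovery and sharp thresholds for compressive Bayesian non-negative matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive hyperpriors select the number of factors in Bayesian Poisson non-negative matrix factorization (NMF) by shrinking redundant relevance weights to a small value $\varepsilon$. The concentration theorem of Zito and Miller (2024) describes this shrinkage conditionally on latent counts whose limits are assumed, so it does not determine how many factors survive. This paper establishes the compressive property given only the observed counts. When samples contain on the order of $L$ counts and $L$ is large, the posterior selects the rank that minimizes a deviance plus a price of $a\log(L^{1/2}/\varepsilon)$ per factor, where $a$ is the shape of the exposure prior. The remaining weights concentrate near $\varepsilon$, with error probability exponentially small in the number of samples. In particular, the true rank is recovered, even if the true exposures are dependent and not gamma distributed. We also find the exact thresholds at which true factors are lost and at which overdispersion creates spurious ones.

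## 1 Introduction

Poisson NMF represents the columns of a count matrix through a few non-negative profiles (Lee and Seung, 1999). In cancer genomics the profiles are called mutational signatures, and their number estimates how many mutagenic processes act on a cohort of tumors. The rank is therefore of direct scientific interest.

One way to infer it is to fit too many factors and let a hierarchical prior suppress the surplus (Tan and Févotte, 2013). Zito and Miller (2024) do so with a *compressive hyperprior*, whose strength grows with the number of samples $N$. Their simulations show accurate rank recovery and some tolerance of overdispersion. Their theory, however, concerns a conditional distribution. Guarantees on the selected dimension exist for mixtures (Rousseau and Mengersen, 2011) and Gaussian factor models (Ohn and Kim, 2022; Mauri and Dunson, 2026), but we know of none for the compressive posterior.

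We determine the rank that this posterior selects for large counts. The main theorem covers Poisson and negative binomial data. It requires no relation between $N$ and the count scale $L$, so it applies at a fixed large $L$ as $N\to\infty$. It also shows that $\varepsilon$ matters: both the detection threshold and the tolerated overdispersion are proportional to $a\log(L^{1/2}/\varepsilon)$.

Section 2 gives the model and assumptions, Section 3 the results, and Section 4 their limitations. The Supplementary Material contains a comparison with earlier work and all proofs.

### 1.1 Background on the compressive property

Let $\overline Y_k$ be the average latent count attributed to factor $k$, and let $\mu_k$ be its relevance weight. Theorem 3 of Zito and Miller (2024) shows that if $\overline Y_k\to y$, then $\mu_k$, given the latent counts $Y$, concentrates at the positive root $\mu^*(y)$ of
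$$2\mu^2-(y-a+\varepsilon)\mu-a\varepsilon=0. \tag{1}$$
Their Theorem 4 adds conditional asymptotic normality. Their Corollary 1, the *compressive property*, concludes that $\mathbb P(\mu_k>B\varepsilon\mid Y)\to0$ for every $B>1$ if $\overline Y_k\to0$. Since $Y$ is itself inferred, these results leave open which factors receive few counts.

## 2 Methodology

### 2.1 Poisson factorization model and prior

For channels $m\le M$, samples $n\le N$ and factors $k\le K$, the fitted model is
$$X_{mn}=\sum_kY_{mnk},\qquad Y_{mnk}\sim\mathrm{Poisson}(r_{mk}\theta_{kn}),$$
$$r_k\sim\mathrm{Dir}(\alpha_{1k},\dots,\alpha_{Mk}),\qquad \theta_{kn}\mid\mu_k\sim\mathrm{Ga}(a,a/\mu_k),\qquad \mu_k\sim\mathrm{InvGa}(aN+1,\varepsilon aN),$$
with independence at each level. Gamma laws use shape and rate. The values $M$, $K$, $a>0$ and $\alpha_{mk}>0$ are fixed, and $0<\varepsilon\le1$. This includes both the symmetric and the informative signature priors of Zito and Miller (2024). We write $R=(r_{mk})$, and $\Pi(\cdot\mid X)$ for the posterior. For vectors, $|\cdot|$ and $\|\cdot\|$ are the $\ell_1$ and Euclidean norms.

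### 2.2 Data-generating distribution

The data come from $K^0\le K$ signatures, the columns of a matrix $R^0$. Let $\xi_1,\dots,\xi_N$ be independent copies of a non-negative vector $\xi\in\mathbb R^{K^0}$, and let
$$X_{mn}\sim\mathrm{Poisson}(L\gamma_{mn}z_{mn}),\qquad z_n=R^0\xi_n,\qquad \gamma_{mn}\sim\mathrm{Ga}(1/\tau,1/\tau),$$
independently, with $\gamma_{mn}=1$ if $\tau=0$. Thus $L\xi_n$ are the true exposures and $\tau$ is the negative binomial overdispersion. Put $z=R^0\xi$ and $\omega=z/|z|$. We assume the following throughout.

* **(C1)** $R^0$ has positive entries, unit column sums and rank $K^0$. The law of $\xi$ is not carried by a proper linear subspace.
* **(C2)** $E|\xi|^p<\infty$ for all $p>0$, and $E|\xi|^{-b}<\infty$ for some $b\in(0,1]$.
* **(C3)** For some $c_0,\beta>0$, we have $\mathbb P(\|\omega-y\|\le\rho)\ge c_0\rho^\beta$ for all $y$ in the support of $\omega$ and all $\rho\in(0,1]$.
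* **(C4)** Either $a\ge1$, or every proper linear subspace has probability zero under the law of $\xi$.

Independent gamma exposures of any shapes satisfy the conditions on $\xi$, as do uniform exposures on a convex body. At the default $a=1$, one may also set a random proper subset of independent gamma exposures to zero, choosing the subset independently of their values. Separability of the factorization is not assumed.

### 2.3 Selection criterion

Define the *price* of a factor and the *active set* by
$$\ell=a\log(L^{1/2}/\varepsilon),\qquad A=\{k:\mu_k\ge L^{1/2}/\ell\}.$$
The cutoff equals $\varepsilon\exp(\ell/a)/\ell$, which is much larger than $\varepsilon$ for large $L$. The posterior is governed by two ratios,
$$\ell/L\approx\kappa\qquad\text{and}\qquad \tau L/\ell\approx\sigma .$$

Let $d(x,\lambda)=\sum_m\{x_m\log(x_m/\lambda_m)-x_m+\lambda_m\}$. The best population loss with $k$ signatures is
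$$\Delta_k(\tau)=\inf_R E\min_{\theta\ge0}d(\gamma\circ z,R\theta),$$
where $R$ ranges over non-negative $M\times k$ matrices with unit column sums, and $\circ$ is the entrywise product.

We also need its analogue for small $\tau$. Let $V^0$ be the column space of $R^0$ and let $D=\mathrm{diag}(z)$. For a subspace $V$, let $P_{V,z}$ be the orthogonal projector onto $D^{-1/2}V$. For $k\ge K^0$, put
$$\Gamma_k=\inf\big\{\tfrac12E\operatorname{tr}\{(I-P_{V,z})D\}:\ V\supseteq V^0,\ \dim V\le k\big\}.$$

**Definition 1.** For $\kappa,\sigma\in[0,\infty)$, let
$$\Psi_k=\begin{cases}\Delta_k(\kappa\sigma)/\kappa&\text{if }\kappa>0,\\ \sigma\Gamma_k&\text{if }\kappa=0,\ k\ge K^0,\\ \infty&\text{if }\kappa=0,\ k<K^0.\end{cases}$$
The set of *selected ranks* is $\mathcal K(\kappa,\sigma)=\arg\min_{1\le k\le K}(\Psi_k+k)$.

## 3 Theory

### 3.1 Distributional properties of the marginal posterior

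We first integrate out the exposures and the latent counts. Let $W=R\,\mathrm{diag}(\mu)$, let $U$ have $K$ independent $\mathrm{Ga}(a,a)$ entries, and define
$$h_W(x)=-\log E\exp\{-d(x,WU)\}\ge0,\qquad s_k=\varepsilon/\mu_k,\qquad \psi(s)=s-1-\log s .$$
Write $P_N$ for the average over samples. Write $E_W(\cdot\mid x)$ for the model's conditional expectation for one sample $x$, with exposures $\theta$, intensities $\lambda=R\theta$ and latent totals $Y_k$.

**Proposition 1.** *Relative to the prior on $R$ times Lebesgue measure on $s$, the posterior has density proportional to $\exp\{-NF(W)\}$, where*
$$F(W)=P_Nh_W+a\sum_k\psi(s_k).$$
*Whenever $h_W(x)<\infty$, the score $S_k(x)=-\mu_k\,\partial h_W(x)/\partial\mu_k$ satisfies*
$$S_k(x)=a\Big\{\frac{E_W(\theta_k\mid x)}{\mu_k}-1\Big\}=a\,\frac{E_W(Y_k\mid x)-\mu_k}{a+\mu_k}=E_W\Big\{\theta_k\sum_mr_{mk}\Big(\frac{x_m}{\lambda_m}-1\Big)\,\Big|\,x\Big\}. \tag{2}$$

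Consequently,
$$s_k\,\partial F/\partial s_k=a(s_k-1)+P_NS_k. \tag{3}$$
Setting this to zero gives Equation (1) with $y=P_NE_W(Y_k\mid x)$. Hence that equation holds at every stationary point of $F$. To find the selected rank, we must compare values of $F$ globally.

### 3.2 Asymptotic results and compressive property given the data

**Theorem 1.** *Fix $\kappa,\sigma\in[0,\infty)$. There are positive constants $c,C,\delta,L_0$ and a sequence $p_N\to0$, none depending on $(L,\varepsilon,\tau)$, with the following property. Suppose that*
$$L\ge L_0,\qquad |\ell/L-\kappa|+|\tau L/\ell-\sigma|\le\delta .$$
*Then, with probability at least $1-p_N$ over the data, for all $\rho\in[L^{-c},1]$,*
$$\Pi\Big(|A|\in\mathcal K(\kappa,\sigma)\ \text{ and }\ |\mu_k/\varepsilon-1|\le\rho\text{ for all }k\notin A\ \Big|\ X\Big)\ge1-C\exp(-cN\rho^2).$$

The theorem justifies the threshold rule $\widehat K=\#\{k:\mu_k>B\varepsilon\}$.

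**Corollary 1.** *Fix $B>1$. In the setting of Theorem 1, with $L_0$ also depending on $B$, there is $c_B>0$ such that*
$$\Pi\{\widehat K\in\mathcal K(\kappa,\sigma)\mid X\}\ge1-C\exp(-c_BN)$$
*with probability at least $1-p_N$. In particular, for Poisson data, any fixed $\varepsilon$ and any fixed sufficiently large $L$, we have $\Pi(\widehat K=K^0\mid X)\to1$ in probability, at an exponential rate, as $N\to\infty$.*

This cannot be deduced by verifying the hypothesis $\overline Y_k\to0$ of the conditional theory. That hypothesis would force $\mu_k\to\mu^*(0)<\varepsilon$, whereas Theorem 1 puts every weight above $\{\mu^*(0)+\varepsilon\}/2$ once $L$ is large. So, in the last setting of Corollary 1, the hypothesis fails under the posterior even for redundant factors.

The next result gives a normal limit for the redundant weights and the sizes of the active ones.

**Theorem 2.** *Let $N,L\to\infty$ with $\ell/L\to\kappa$ and $\tau L/\ell\to\sigma$.*

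1. *Suppose $N\le L^c$. Consider the law of $\{N^{1/2}(\mu_k/\varepsilon-1)\}_{k\notin A}$ given $X$, $R$, $A$ and the active weights. Its total variation distance from $\mathrm N(0,a^{-1}I)$ has posterior mean tending to zero in probability.*
2. *Suppose $\varepsilon$ is fixed. On an event whose posterior probability tends to one in probability, the $K^0$ largest weights are $L^{1+o(1)}$ and all other active weights are $L^{1/2+o(1)}$.*

### 3.3 Thresholds for detection and overdispersion

Theorem 1 identifies the selected rank on both sides of each transition, so the following constants are sharp.

**Corollary 2.**

1. *If $K^0\ge2$, then*
$$\kappa_c=\min_{1\le k<K^0}\frac{\Delta_k(0)}{K^0-k}$$
*is positive and finite. If $\kappa<\kappa_c$, then $\mathcal K(\kappa,0)=\{K^0\}$. If $\kappa>\kappa_c$, every element of $\mathcal K(\kappa,0)$ is smaller than $K^0$.*
2. *If $K^0<\min(K,M)$, then*
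$$\sigma_c=\min_{K^0<k\le K}\frac{k-K^0}{\Gamma_{K^0}-\Gamma_k}\qquad\text{satisfies}\qquad\frac2{E\max_mz_m}\le\sigma_c\le\frac2{E\min_mz_m}.$$
*If $\sigma<\sigma_c$, then $\mathcal K(0,\sigma)=\{K^0\}$. If $\sigma>\sigma_c$, every element of $\mathcal K(0,\sigma)$ is larger than $K^0$.*

As $\varepsilon\to0$, the count scale needed to recover the rank is thus $a\log(1/\varepsilon)/\kappa_c$ to first order. The rank can be underestimated even when every true signature contributes arbitrarily many more than $a$ counts per sample.

When $\ell/L\to0$, the largest tolerated overdispersion is, to first order,
$$\tau_c=\sigma_c\,\frac{a\log(L^{1/2}/\varepsilon)}{L}.$$
For example, a single flat signature with $E\xi=1$ has $\sigma_c=2M$, because the two bounds coincide. For fixed $\varepsilon$, the tolerance vanishes as $L$ grows, and eventually nothing is compressed.

**Proposition 2.** *Let $K\le M$, and fix $\tau>0$, $\varepsilon\in(0,1]$ and $B>0$. For every sufficiently large $L$, we have $\Pi(\min_k\mu_k>B\mid X)\to1$ in probability as $N\to\infty$.*

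## 4 Discussion

Given the observed counts, the compressive hyperprior acts as an information criterion. Lowering $\varepsilon$ or raising $a$ increases the price of a factor, which improves robustness and reduces sensitivity. Spurious factors are cheaper than true ones because they only need weights near $L^{1/2}$ to absorb residual noise. This is why $L^{1/2}$ appears in the price.

The conditional results of Zito and Miller (2024) hold at every count scale. Ours need $L\ge L_0$, and the proof gives no numerical value for $L_0$. We also assume positive true signatures and exposures on a common scale. The normal limit is proved only for redundant weights and for $N\le L^c$, with $c$ small. We make no claim about consistency of the signatures themselves or about mixing of the Gibbs sampler.

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 51–58.

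Braides, A. (2002). *Γ-Convergence for Beginners*. Oxford University Press.

Cai, D., T. Campbell, and T. Broderick (2021). Finite mixture models do not reliably learn the number of components. arXiv:2007.04470.

Dikmen, O. and C. Févotte (2012). Maximum marginal likelihood estimation for nonnegative dictionary learning in the Gamma-Poisson model. *IEEE Transactions on Signal Processing* 60, 5163–5175.

Do, D., S. Chakraborty, J. Terhorst, and X. Nguyen (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Filstroff, L., A. Lumbreras, and C. Févotte (2018). Closed-form marginal likelihood in Gamma-Poisson matrix factorization. arXiv:1801.01799.

Hayashi, N., Y. Maeda, and Y. Esaki (2026). Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.

Lee, D. D. and H. S. Seung (1999). Learning the parts of objects by non-negative matrix factorization. *Nature* 401, 788–791.

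Li, J., N. Nguyen, M. Lai, I. Ch. Paschalidis, and J. H. Huggins (2026). Robust model selection for discovery of latent mechanistic processes. arXiv:2602.22062.

Mauri, L. and D. B. Dunson (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

Miller, J. W. and D. B. Dunson (2019). Robust Bayesian inference via coarsening. *Journal of the American Statistical Association* 114, 1113–1125.

Ohn, I. and Y. Kim (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. *Bayesian Analysis* 17, 491–514.

Pelizzola, M., R. Laursen, and A. Hobolth (2023). Model selection and robust inference of mutational signatures using negative binomial non-negative matrix factorization. arXiv:2206.03257.

Rousseau, J. and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B* 73, 689–710.

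Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Tan, V. Y. F. and C. Févotte (2013). Automatic relevance determination in nonnegative matrix factorization with the β-divergence. arXiv:1111.6085.

Zito, A. and J. W. Miller (2024). Compressive Bayesian non-negative matrix factorization for mutational signatures analysis. arXiv:2404.10974.

---

# Supplementary Material

Section S1 discusses related work, and Section S2 contains the proofs.

## S1 Differences with previous work

### S1.1 Gamma-Poisson factorization and topic models

The model, the hyperprior and Equation (1) are due to Zito and Miller (2024). Integrating out the exposures to study pruning goes back to Dikmen and Févotte (2012) and Filstroff et al. (2018), who consider maximum marginal likelihood without this hyperprior. Do et al. (2025) prove posterior contraction in latent Dirichlet allocation, including overfitted models. Hayashi et al. (2026) bound the learning coefficient of NMF. In our problem the prior contributes to the log posterior at order $N$, so it changes the point of concentration as well as the local behavior.

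### S1.2 Selection under misspecification

Cai et al. (2021) show that misspecified mixture posteriors overestimate the number of components. Pelizzola et al. (2023) document overestimation by information criteria for overdispersed mutation counts. Coarsening (Miller and Dunson, 2019) also keeps the likelihood from overwhelming the prior. Li et al. (2026) prove a form of robust consistency for matrix factorization, using a different criterion based on a tolerance for misspecification and a gap condition. We analyze the compressive posterior itself and locate the boundary of its robustness.

### S1.3 Proof techniques

Lemma S3 uses the classical comparison of posterior numerator and denominator (Berk, 1966). The matching upper and lower bounds on $F$ follow the usual scheme of Γ-convergence (Braides, 2002). The term $\frac12\log L$ per true factor is the volume term familiar from Schwarz (1978).

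## S2 Proofs

Positive constants $c,C$ may change from line to line. In pointwise arguments, they may depend on the point.

**Proof of Proposition 1.** The Poisson likelihood of $x$ is $\exp\{-d(x,\lambda)\}$ times a function of $x$. The prior of $s_k$ is $\mathrm{Ga}(aN+1,aN)$, with density proportional to $\exp\{-aN\psi(s_k)\}$. This gives the posterior density.

The first equality in (2) follows by differentiating the gamma density of $\theta_k$. With $q_k=\mu_k/(a+\mu_k)$, conjugacy gives
$$E_W(\theta_k\mid x)=q_k\{a+E_W(Y_k\mid x)\}. \tag{S1}$$
This yields the second equality and shows that $S_k(x)=E_W(Y_k-\theta_k\mid x)$. The third follows from $E(Y_{mk}\mid x,\theta)=x_mr_{mk}\theta_k/\lambda_m$. ∎

### S2.1 Preliminary bounds

The function $d$ is lower semicontinuous and homogeneous of degree one. For $\lambda'\ge0$,
$$\sum_m(x_m^{1/2}-\lambda_m^{1/2})^2\le d(x,\lambda)\le\sum_m\frac{(x_m-\lambda_m)^2}{\lambda_m},\qquad d(x,\lambda+\lambda')\le d(x,\lambda)+|\lambda'|. \tag{S2}$$
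If $R,R'$ have unit column sums and $R'\ge(1-\rho)R$ entrywise, with $0\le\rho\le1/2$, then
$$d(x,R'\theta)\le d(x,R\theta)+2\rho|x|. \tag{S3}$$
If $x/L$ and $\lambda/L$ both tend to a positive vector $z$, Taylor expansion gives
$$d(x,\lambda)=\{1+o(1)\}\,\|D^{-1/2}(x-\lambda)\|^2/(2L). \tag{S4}$$

Let $f_R(y)=\min_{\theta\ge0}d(y,R\theta)$. Optimizing the scale of $\theta$ shows that one may take $|\theta|=|y|$. Hence $f_R(y)$ is jointly lower semicontinuous in $(R,y)$. If $R$ is positive, then $f_R$ is continuous and $f_R(y)\le C|y|$.

Define two non-negative functions,
$$I_W(x)=\min_{u\ge0}\{d(x,Wu)+a|u|\},\qquad H_W(x)=-\log E\exp\{-d(x,\ell WU)/\ell\}.$$

**Lemma S1.** *For $\ell\ge2$ and all $u\ge0$,*
$$h_W(x)\le d(x,Wu)+(a+1)|u|+(a+1)\sum_k\log(1+\mu_k)+C, \tag{S5}$$
$$h_W(x)\ge(1-1/\ell)I_W(x)+H_W(x)-aK\log\ell. \tag{S6}$$

*Proof.* For $0<\rho\le1$,
$$\mathbb P(u_k\le U_k\le u_k+\rho)\ge c\exp(-au_k)\{(u_k+\rho)^a-u_k^a\}\ge c\exp\{-(a+1)u_k\}\rho^{a+1}.$$
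Restrict the expectation defining $h_W$ to the box with lower corner $u$ and side lengths $1/(1+\mu_k)$. On this box $d(x,WU)\le d(x,Wu)+K$, by (S2). This proves (S5).

For (S6), the integral defining $\exp\{-h_W(x)\}$ contains the factor $\exp\{-d(x,Wu)-a|u|\}$. Bound a fraction $1-1/\ell$ of this exponent using $I_W(x)$. In the remaining integral substitute $u=\ell u'$, which produces the factor $\ell^{aK}$. ∎

### S2.2 Regular data sets

Restrict attention to $\ell/L\le\kappa+1$, $\tau L/\ell\le\sigma+1$ and $L$ larger than a suitable constant. Note that $\log L\le2\ell/a$. Define
$$G_{mn}=\frac{X_{mn}-Lz_{mn}}{\{\ell(1+Lz_{mn})\}^{1/2}},\qquad \Lambda=L^{b/6},\qquad t=\Lambda^{-1/(8+8\beta)}.$$
Both $t$ and $t^\beta$ are at least $\Lambda^{-1/8}$. Call sample $n$ *typical* if $L|z_n|\ge\Lambda$ and $\|G_n\|\le\Lambda^{1/8}$.

**Lemma S2.** *There is a sequence $p_N\to0$, independent of $(L,\varepsilon,\tau)$, such that with probability at least $1-p_N$ all $\omega_n$ lie in the support of $\omega$ and the following hold.*

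1. *The empirical law of $(z_n,G_n)$ is within $p_N$ of its population law in bounded Lipschitz distance, and $P_N(|z|^4+\|G\|^4)\le C$.*
2. *$P_N\{(1+|X|)\mathbf 1(\text{not typical})\}\le C/\Lambda$.*
3. *If $N\ge\Lambda^{1/2}$, then for each $y$ in the support of $\omega$, at least $ct^\beta N$ typical samples have $|z_n|\ge L^{-1/4}$ and $\|\omega_n-y\|\le2t$.*

*Proof.* For even $p$, the $p$th central moment of $\mathrm{Poisson}(\lambda)$ is at most $C_p(1+\lambda)^{p/2}$. Since $\tau$ is bounded, $E|\gamma_{mn}-1|^p\le C_p\tau^{p/2}$. Hence
$$E(\|G_n\|^p\mid z_n)\le C_p(1+|z_n|)^{p/2},$$
and every moment of $(z_n,G_n)$ is uniformly bounded. Partitioning a large ball into finitely many small cells shows that the expected bounded Lipschitz distance tends to zero uniformly. Markov's and Chebyshev's inequalities give part 1.

Let $Z$ be the variable averaged in part 2. By (C2), the event $L|z_n|<\Lambda$ contributes at most $C\Lambda^2(\Lambda/L)^b\le C\Lambda^{-3}$ to $EZ^2$. By Cauchy–Schwarz and the moment bounds, the contribution of $\|G_n\|>\Lambda^{1/8}$ decays faster than any power of $L$. Thus $EZ\le EZ^2\le C\Lambda^{-3}$, and part 2 fails with probability at most $C/N$.

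For part 3, a sample is atypical or has $|z_n|<L^{-1/4}$ with probability at most $C\Lambda^{-3/2}\le c_0t^\beta/2$. Take a $t$-net of the support with at most $Ct^{-M}\le CN^{M/4}$ points. Since $Nt^\beta\ge N^{3/4}$, condition (C3) and the binomial Chernoff bound give failure probability at most $CN^{M/4}\exp(-cN^{3/4})$. ∎

Call a data set *regular* if it has these properties. An *admissible sequence* is a deterministic sequence of regular data sets with
$$N\to\infty,\qquad L\to\infty,\qquad \ell/L\to\kappa,\qquad\tau L/\ell\to\sigma .$$
We suppress its index.

Along such a sequence, the Poisson part of $G_n$ vanishes in probability because $\ell\to\infty$. The population law of $(z_n,G_n)$ therefore converges to the law of a pair $(z,G)$ described as follows.

* If $\kappa=0$, then $G\mid z\sim\mathrm N(0,\sigma D)$, by the normal limit of the gamma law as $\tau\to0$.
* If $\kappa>0$, then $G_m=(z_m/\kappa)^{1/2}(\gamma_m-1)$, where $\gamma$ has overdispersion $\kappa\sigma$.

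By part 1, the empirical laws have the same limit. Skorokhod's representation theorem lets us realize a uniformly chosen sample $(x,\hat z,\hat G)$ from each data set on one auxiliary space, with $(\hat z,\hat G)\to(z,G)$ almost surely. The average $P_N$ becomes expectation on that space.

Almost surely, $x/L$ tends to a positive vector $y$. Here $y=\gamma\circ z$ if $\kappa>0$. If $\kappa=0$, then $y=z$ and
$$x=L\hat z+(L\ell)^{1/2}\{D^{1/2}G+o(1)\}. \tag{S7}$$
In both cases,
$$|x|/L\le C(1+|\hat z|+\|\hat G\|^2), \tag{S8}$$
and the right side has bounded second moment.

### S2.3 Near-minimizers of the posterior objective

Put
$$F^*=\tfrac12(1+a)K^0\log L+\ell\min_k(\Psi_k+k),\qquad \mathcal N_\eta=\{W:F(W)\le F^*+\eta\ell\}.$$
Then $F^*=O(\ell)$.

**Lemma S3.** *For each $\eta>0$, along any admissible sequence, $\Pi(\mathcal N_\eta^{\,c}\mid X)\le\exp(-N)$ eventually.*

*Proof.* We first construct a point of $\mathcal N_{\eta/4}$ with all weights in $[\varepsilon,L]$. Fix $k\in\mathcal K(\kappa,\sigma)$. For $j>k$, set $\mu_j=\varepsilon$ and take any signature.

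*Construction for $\kappa>0$.* By (S3), there is a positive $M\times k$ matrix $R$ with $Ef_R(y)$ arbitrarily close to $\Delta_k(\kappa\sigma)$. Give its columns weight $L$. By (S5),
$$h_W(x)\le Lf_R(x/L)+(a+1)|x|/L+C\log L .$$
Uniform integrability in (S8) gives $\limsup P_Nh_W/\ell\le Ef_R(y)/\kappa$. The penalty $a\sum_j\psi(s_j)$ is $k\ell+o(\ell)$, as required.

*Construction for $\kappa=0$.* Choose $V$ nearly attaining $\Gamma_k$. We may take $\dim V=k$, because a selected rank cannot exceed $M$. For a small fixed $\rho>0$, let $r_1,\dots,r_{K^0}$ be the columns of
$$R^0\{(1+\rho)I-\rho\mathbf 1\mathbf 1^\top/K^0\}.$$
These are positive probability vectors. Moreover, $R^0\xi=\sum_{j\le K^0}\zeta_jr_j$, where
$$\zeta_j=\frac{\xi_j+\rho|\xi|/K^0}{1+\rho}\ge c|\xi|,\qquad|\zeta|=|\xi| .$$
Complete them to a basis of $V$ with positive probability vectors $r_{K^0+1},\dots,r_k$, and let $r_+$ be the sum of the added vectors.

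Set $\phi=\min\{(\ell/L)^{1/4},\ell L^{-1/2}\}$, so that $\phi\to0$ and $\phi/(\ell/L)^{1/2}\to\infty$. Take the first $k$ columns of $W$ to be
$$w_j=L(r_j-\phi r_+)\quad(j\le K^0),\qquad w_j=\phi Lr_j\quad(K^0<j\le k).$$
They are eventually positive. Since $L^{1/2}\le\phi L\le\ell L^{1/2}$, the penalty is at most $k\ell+\frac12aK^0\log L+o(\ell)$.

Let $\hat\zeta$ be the coefficients of $\hat z$. Then $L\hat z=Wu^0$, where $u^0_j=\hat\zeta_j$ for $j\le K^0$, $u^0_j=|\hat z|$ for $K^0<j\le k$, and $u^0_j=0$ otherwise. Apply (S5) after adding $1/L$ to $u_1^0$. By (S2),
$$h_W(x)/\ell\le C(1+|\hat z|+\|\hat G\|^2),$$
so $h_W(x)/\ell$ is uniformly integrable.

Now fix a point of the auxiliary space, and let $v=D^{1/2}P_{V,z}G\in V$. The coordinates of $(L\ell)^{1/2}v$ in the basis $w_1,\dots,w_k$ tend to zero. Thus
$$L\hat z+(L\ell)^{1/2}v=Wu,$$
where $u_1,\dots,u_k$ have positive limits and the other coordinates vanish. Consider the event
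$$u_j\le U_j\le u_j+L^{1/2}/\mu_j\quad(j\le k),\qquad U_j\le1\quad(j>k).$$
Its probability is at least $cL^{-K^0/2}\ell^{-K}$, and on it $\|WU-Wu\|=O(L^{1/2})$. By (S4) and (S7),
$$\limsup\frac{h_W(x)-\frac12K^0\log L}{\ell}\le\tfrac12\|(I-P_{V,z})G\|^2 .$$
The right side has expectation arbitrarily close to $\sigma\Gamma_k$. The reverse Fatou lemma completes the construction.

*Posterior mass.* Around the constructed $W$, consider all $W'$ with $R'\ge(1-1/L)R$ and $\mu_j\le\mu_j'\le2\mu_j$. Each exposure density is at least $2^{-a}$ times its previous value. Together with (S3) and (S8), this gives $F(W')\le F(W)+C$.

Each column of $R'$ ranges over a copy of the simplex scaled by $1/L$, which has Dirichlet mass at least $cL^{-C}$. The range of $s'$ has volume at least $\{\varepsilon/(2L)\}^K$. Therefore the normalizing constant is at least
$$\exp\{-N(F^*+\eta\ell/4+C)-C\ell\}.$$
Since $F\ge a\sum_j\psi(s_j)$, the integral of $\exp(-F)$ is bounded by a constant. The integral of $\exp(-NF)$ outside $\mathcal N_\eta$ is thus at most $C\exp\{-(N-1)(F^*+\eta\ell)\}$. The ratio is eventually at most $\exp(-N\eta\ell/2)\le\exp(-N)$. ∎

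**Lemma S4.** *Along an admissible sequence, suppose $F(W)\le F^*+o(\ell)$ and $A$ is constant, with $|A|=k$. Then $P_NI_W=O(\ell)$, $k\in\mathcal K(\kappa,\sigma)$, and $\mu_j\le\varepsilon\exp\{o(\ell)\}$ for $j\notin A$. If $\kappa=0$, the $K^0$ largest weights are $L\exp\{o(\ell)\}$ and the other active weights are $L^{1/2}\exp\{o(\ell)\}$.*

*Proof.* It suffices to prove the assertions along a further subsequence of any subsequence. We may thus assume $R\to R^\infty$. Inequality (S6) gives $P_NI_W=O(\ell)$.

By Fatou's lemma, $\liminf I_W(x)/\ell<\infty$ almost surely along any deterministic subsequence. At such a point, take a subsequence attaining this lower limit. Let $u$ attain $I_W(x)$, and put $\lambda=Wu$. Then
$$|u|=O(\ell),\qquad d(x,\lambda)=O(\ell),\qquad\Big|\sum_{j\notin A}w_ju_j\Big|=O(L^{1/2}). \tag{S9}$$
If $\kappa=0$, (S2) also gives $\|x-\lambda\|=O\{(L\ell)^{1/2}\}$, so $\lambda/L\to z$.

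*Step 1: $\Psi_k<\infty$ and $P_NI_W\ge\{\Psi_k-o(1)\}\ell$.*

Suppose $\kappa>0$. By (S2) and (S9), $\lambda/L$ is bounded, and its limit points lie in the cone generated by the active columns $R_A^\infty$. Hence $\liminf I_W(x)/\ell\ge f_{R^\infty_A}(y)/\kappa$. This excludes $k=0$, and Fatou's lemma gives the claim.

Suppose $\kappa=0$. Let $Q$ project onto the orthogonal complement of the active columns. Let $T$ be the restriction of $(L/\ell)^{1/2}Q$ to $V^0$. By (S7) and (S9), $T\hat z$ is bounded along the pointwise subsequences above. If $\|T\|\to\infty$ along a deterministic subsequence, a limit of $T/\|T\|$ would be a nonzero map on $V^0$ that annihilates $z$ almost surely. This contradicts (C1).

We may therefore assume that $T\to T^\infty$ and that the span of the active columns converges to a subspace $V$ of dimension at most $k$. Since $L/\ell\to\infty$, we have $V\supseteq V^0$, so $k\ge K^0$. By (S7) and (S9), every limit point of $(x-\lambda)/(L\ell)^{1/2}$ belongs to $T^\infty z+D^{1/2}G+V$. Then (S4) gives
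$$\liminf I_W(x)/\ell\ge\tfrac12\|(I-P_{V,z})(D^{-1/2}T^\infty z+G)\|^2 .$$
Since $G\mid z$ has mean zero and covariance $\sigma D$, the right side has expectation at least $\sigma\Gamma_k$. Fatou's lemma again gives the claim.

*Step 2: if $\kappa=0$, the $K^0$th largest singular value of $W$ is at least $cL/\ell$.*

Otherwise, along a subsequence, there are unit vectors $v\in V^0$ with $\|W^\top v\|=o(L/\ell)$ and $v\to v^\infty$. By (S9), $v^\top\lambda=o(L)$. Hence $z^\top v^\infty=0$ almost surely, contradicting (C1).

It follows that at least $K^0$ weights exceed $cL/\ell$, and these are active. By the Cauchy–Binet formula, some set $J$ of $K^0$ columns also satisfies
$$\det(W_J^\top W_J)^{1/2}\ge c(L/\ell)^{K^0}. \tag{S10}$$

*Step 3: $P_NH_W\ge\frac12K^0\log L-o(\ell)$.*

This is immediate if $\ell/\log L\to\infty$. We may therefore assume $\ell=O(\log L)$, which implies $\kappa=0$. Fix a point of the auxiliary space. By (S2), eventually $d(x,\lambda')\le\ell^3$ implies $\|x-\lambda'\|\le\ell^2L^{1/2}$. Thus
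$$\exp\{-H_W(x)\}\le\exp(-\ell^2)+\mathbb P_U\big(\|\ell WU-x\|\le\ell^2L^{1/2}\big). \tag{S11}$$

If $a\ge1$, then $U_J$ has a bounded density. Condition on the other coordinates and use (S10). The last probability is then at most $C(\ell^2L^{-1/2})^{K^0}$.

If $a<1$, put $\theta_j=\ell\mu_jU_j$. Whatever the value of $\mu_j$, the density of $\theta_j$ is at most $C/\theta_j$. On the event in (S11), $|\theta|=O(L)$. Hence $z$ is within $o(1)$ of the span of $\{r_j^\infty:\theta_j\ge L/\ell\}$, uniformly over that event. By (C4), almost surely $z$ lies in none of the finitely many subspaces spanned by fewer than $K^0$ columns of $R^\infty$.

Eventually, then, the event requires $\theta_j\ge L/\ell$ on some set $J$ of $K^0$ indices with $R_J^\infty$ of full rank. For each such $J$, conditioning on the other coordinates bounds the probability by $C(\ell/L)^{K^0}(\ell^2L^{1/2})^{K^0}$.

In both cases $\liminf H_W(x)/\log L\ge K^0/2$, and Fatou's lemma applies.

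*Step 4: conclusion.* We have $a\psi(s_j)\ge\ell+a\log(\mu_j/L^{1/2})-a$. Combining this with (S6) and Steps 1 and 3,
$$F(W)\ge(\Psi_k+k)\ell+\tfrac12K^0\log L+a\sum_{j\in A}\log(\mu_j/L^{1/2})+a\sum_{j\notin A}\psi(s_j)-o(\ell).$$
Each term in the first sum is at least $-\log\ell$. If $\kappa=0$, Step 2 shows that its $K^0$ largest terms are at least $\frac12\log L-O(\log\ell)$. If $\kappa>0$, then $\log L=o(\ell)$.

Comparison with $F(W)\le F^*+o(\ell)$ now forces $k\in\mathcal K(\kappa,\sigma)$ and $\psi(s_j)=o(\ell)$ for $j\notin A$. It also forces each lower bound on an active term to be attained within $o(\ell)$. ∎

### S2.4 The score of an inactive factor

Lemma S4 bounds inactive weights only up to a factor $\exp\{o(\ell)\}$. The next lemma shows that the likelihood is almost flat in these weights, so that the hyperprior determines their location.

**Lemma S5.** *Under the assumptions of Lemma S4, eventually $|P_NS_j|\le at^{1/4}$ for all $j\notin A$.*

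*Proof.* By passing to subsequences, it suffices to consider two cases.

*Case 1: $\ell/\log L\to\infty$.* By Lemma S4, eventually
$$\mu_j\le L^{1/2}\exp\{-\ell/a+o(\ell)\}\le L^{-4}.$$
Since $x/L$ has a positive limit and $P_NI_W=O(L)$, some sample has $I_W(x)\le CL$ and $cL\le x_m\le CL$ for all $m$. Its minimizer satisfies $|u|\le CL$ and $cL\le(Wu)_m\le CL$. Thus $\mu_ku_k\le CL\min(1,\mu_k)\le CLq_k$ for every $k$, and so
$$\sum_kr_{mk}q_k\ge c\quad\text{for every }m .$$

For any $x$ with $x_m\ge1$, let $x^-$ be $x$ with one count removed from channel $m$. The Poisson likelihood satisfies $p(x\mid\lambda)\,x_m/\lambda_m=p(x^-\mid\lambda)$. Hence $E_W(Y_{mk}\mid x)$ is proportional, as a function of $k$, to $r_{mk}E_W(\theta_k\mid x^-)$. These expectations sum to $x_m$, so (S1) gives
$$E_W(Y_{mj}\mid x)=x_m\frac{r_{mj}E_W(\theta_j\mid x^-)}{\sum_kr_{mk}E_W(\theta_k\mid x^-)}\le Cx_mq_j(a+|x|).$$
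By (2) and (S8), $|P_NS_j|\le C\mu_jL^2\le CL^{-2}$.

*Case 2: $\ell=O(\log L)$.* Now $\mu_j\le L^{o(1)}$. All weights are at most $L^C$, because $F(W)=O(\log L)$. Eventually every typical sample $(x,z,\omega)$ satisfies
$$\Big\|\frac{x}{L|z|}-\omega\Big\|\le C\ell^{1/2}\Lambda^{-3/8}\le t. \tag{S12}$$
By (C1), it follows that $\min_mx_m\ge c|x|$ and $|x|\asymp L|z|\ge\Lambda$. We claim that, uniformly over typical samples,
$$h_W(x)\le Ct^2|x|. \tag{S13}$$
Note that $t^2|x|\ge c\Lambda^{3/4}$. If $N<\Lambda^{1/2}$, the claim follows from $h_W(x)\le NP_Nh_W\le C\Lambda^{1/2}\log L$.

Otherwise, use part 3 of Lemma S2 and $P_NI_W=O(\ell)$. They provide a typical sample $(x',z',\omega')$ with
$$\|\omega'-\omega\|\le2t,\qquad|z'|\ge L^{-1/4},\qquad I_W(x')\le Ct^{-\beta}\ell\le L^{1/2}.$$
Let $u'$ attain $I_W(x')$, and put $u=(|z|/|z'|)u'$. We have $I_W(x')/(L|z'|)\le L^{-1/4}\le t^2$. Homogeneity, (S2) and (S12) therefore give
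$$|u|\le Ct^2|x|,\qquad\|Wu-x\|\le Ct|x|.$$
By (S2), $d(x,Wu)\le Ct^2|x|$. Now (S5) proves (S13).

For a typical $x$, split the last expectation in (2) according to whether $\max_m|x_m/\lambda_m-1|\le t^{1/2}$. On this event, the contribution is at most
$$t^{1/2}E_W(\theta_j\mid x)=t^{1/2}\mu_j\{1+S_j(x)/a\}$$
in absolute value.

Off this event, (S2) gives $d(x,\lambda)\ge ct|x|$. The density of $\theta\mid x$ relative to its prior is $\exp\{h_W(x)-d(x,\lambda)\}$, and the integrand is bounded in absolute value by $|x|+\theta_j$. By (S13), the contribution is at most
$$(|x|+\mu_j)\exp(Ct^2|x|-ct|x|).$$
This is eventually at most $1/L$, since $t\to0$, $t|x|\ge c|x|^{7/8}$ and $|x|\ge c\Lambda$.

Eventually $t^{1/2}\mu_j\le t^{1/3}$, so $|S_j(x)|\le Ct^{1/3}$ for all typical samples. For the others, (2) gives $|S_j(x)|\le a+|x|$. Part 2 of Lemma S2 yields $|P_NS_j|\le Ct^{1/3}+C/\Lambda$, which is eventually at most $at^{1/4}$. ∎

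### S2.5 Proofs of the main results

**Proof of Theorem 1.** Write $t^{1/4}=L^{-c_1}$, where $c_1=b/\{192(1+\beta)\}$. There exist $\eta,\delta>0$ and $L_0,N_0$ with the following property. For regular data in the stated parameter range with $N\ge N_0$, every $W\in\mathcal N_{3\eta}$ satisfies
$$|A|\in\mathcal K(\kappa,\sigma),\qquad|P_NS_j|\le aL^{-c_1}\quad(j\notin A). \tag{S14}$$
Otherwise, counterexamples with $\eta,\delta\to0$ and $L_0,N_0\to\infty$ would form an admissible sequence. A subsequence with constant $A$ would contradict Lemma S4 or Lemma S5.

Fix this $\eta$. By the same reasoning and Lemma S3, we can decrease $\delta$ and increase $L_0,N_0$ so that $\Pi(\mathcal N_\eta^{\,c}\mid X)\le\exp(-N)$. Set $p_N=1$ for $N<N_0$.

Fix $j$ and all coordinates of $(R,s)$ except $s_j$. Let $\mathcal S$ be the set of $s_j$ for which $W\in\mathcal N_\eta$ and $j\notin A$, and suppose it is nonempty. Let $\mathcal I$ be the convex hull of $\mathcal S\cup[1/2,2]$. For large $L_0$, factor $j$ is inactive throughout $\mathcal I$. Wherever $W\in\mathcal N_{3\eta}$ on this interval, (3) and (S14) give
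$$\frac{a(s_j-1-L^{-c_1})}{s_j}\le\frac{\partial F}{\partial s_j}\le\frac{a(s_j-1+L^{-c_1})}{s_j}. \tag{S15}$$
Starting from $\mathcal S$, the function $F$ therefore decreases as $s_j$ approaches $[1/2,2]$. Inside that interval it varies by at most a constant. Since $\eta\ell$ is large, continuity shows that the path never leaves $\mathcal N_{2\eta}$. Thus (S15) holds on all of $\mathcal I$.

Compare the conditional posterior of $s_j$ on $\mathcal I$ with the two laws
$$\mathrm{Ga}\{aN(1\pm L^{-c_1})+1,\ aN\},$$
each conditioned on $\mathcal I$. By (S15), its density ratio to the upper law is nonincreasing, and its ratio to the lower law is nondecreasing. It therefore lies between them in stochastic order.

Both gamma laws give $[1/2,2]$ probability at least $1/2$ for large $L_0,N_0$. Their means are $1\pm L^{-c_1}+1/(aN)$. For $8L^{-c_1}\le\rho\le1$, the gamma Chernoff bound gives
$$\Pi\big(s_j\in\mathcal S,\ |s_j-1|>\rho/2\ \big|\ X,R,s_{-j}\big)\le C\exp(-cN\rho^2).$$
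If $\rho<8/(aN)$, this bound holds trivially after increasing $C$.

Finally, $|s_j-1|\le\rho/2$ implies $|\mu_j/\varepsilon-1|\le\rho$. Integrate over the other coordinates, sum over $j$, add the mass of $\mathcal N_\eta^{\,c}$, and take $c\le c_1/2$. ∎

**Proof of Corollary 1.** Take $\rho=\min(1,B-1)$ in Theorem 1. For large $L$, every active weight exceeds $B\varepsilon$, so $\widehat K=|A|$ on the event of that theorem. For the last assertion, use $\mathcal K(0,0)=\{K^0\}$ and the fact that $\ell/L\to0$ for fixed $\varepsilon$. ∎

**Proof of Theorem 2.** Regular data have probability tending to one, so it suffices to work along admissible sequences.

(1) Keep the $\eta$ from the proof of Theorem 1. For fixed $R$, $A$ and active weights, consider the cube $\{s_j\in[1/2,2]:j\notin A\}$. By Theorem 1 and Lemma S3, the union of the cubes that meet $\mathcal N_\eta$ has posterior probability tending to one.

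Moving one coordinate at a time, as in the proof of Theorem 1, shows that each such cube lies in $\mathcal N_{2\eta}$. By (S14), the log likelihood varies over it by at most $CNL^{-c_1}\to0$. The conditional posterior on the cube is therefore uniformly within $o(1)$, in total variation, of independent $\mathrm{Ga}(aN+1,aN)$ laws. Under that gamma law, $N^{1/2}(1/s_j-1)$ converges to $\mathrm N(0,1/a)$ in total variation, by Stirling's formula and Scheffé's lemma.

(2) Here $\kappa=0$ and $\ell\sim\frac a2\log L$. By Lemma S3, $\Pi(\mathcal N_\eta\mid X)\to1$ for some sequence $\eta\to0$. Apply the last assertion of Lemma S4. ∎

**Proof of Corollary 2.** (1) We have $\Delta_k(0)=0$ for $k\ge K^0$, and every $\Delta_k(0)$ is finite. By compactness, lower semicontinuity and Fatou's lemma, the infimum defining $\Delta_k(0)$ is attained. If it were zero for some $k<K^0$, then $z$ would lie almost surely in a subspace of dimension at most $k$, contrary to (C1). Thus $\kappa_c>0$. For $\kappa>0$, compare $\Delta_k(0)/\kappa+k$ with $K^0$. The case $\kappa=0$ is immediate.

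(2) For $V\supseteq V^0$, the matrix $P_{V,z}-P_{V^0,z}$ is an orthogonal projector of rank $\dim V-K^0$. Hence
$$\Gamma_{K^0}-\Gamma_k\le\tfrac12(k-K^0)E\max_mz_m,\qquad\Gamma_{K^0}-\Gamma_{K^0+1}\ge\tfrac12E\min_mz_m>0 .$$
These inequalities bound $\sigma_c$. The remaining assertions follow by comparing $\sigma\Gamma_k+k$ with $\sigma\Gamma_{K^0}+K^0$. ∎

**Proof of Proposition 2.** The function $h_W$ does not involve $\varepsilon$. We may therefore apply Sections S2.1 and S2.2 with the auxiliary choices $\ell=L$, $\kappa=1$ and $\sigma=\tau$.

Use the first construction in Lemma S3 with $k=K$. It makes $\limsup P_Nh_W/L$ exceed $\Delta_K(\tau)$ by arbitrarily little, and its actual penalty is $O(\log L)$. The posterior mass argument of that lemma then shows that, for each $\eta>0$, regular data and large $N$ and $L$,
$$\Pi\big[P_Nh_W>\{\Delta_K(\tau)+\eta\}L\ \big|\ X\big]\le\exp(-N).$$
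It remains to exclude an admissible sequence with $P_Nh_W\le\{\Delta_K(\tau)+o(1)\}L$ and, after relabeling, $\mu_K\le B$.

Along such a sequence, assume $R\to R^\infty$. By (S6), lower semicontinuity and Fatou's lemma,
$$E\min_{\theta\ge0}\{d(y,R^\infty\theta)+a\theta_K/B\}\le\Delta_K(\tau)\le Ef_{R^\infty}(y).$$
The minimum on the left is at least $f_{R^\infty}(y)$ pointwise, so equality holds almost surely. This forces $\theta_K=0$ at its minimizer. Thus the first $K-1$ columns of $R^\infty$ already attain $\Delta_K(\tau)$.

Since $K-1<M$, there is a positive vector $y_0$ outside their cone. Adding the signature $y_0/|y_0|$ never increases the loss, and it strictly reduces the loss near $y_0$. Because $\tau>0$, every neighborhood of $y_0$ has positive probability. The resulting $K$ signatures have loss below $\Delta_K(\tau)$, a contradiction. ∎
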